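# Randomize Once per Task: The Sample Complexity of Competitive In-Context Reinforcement Learning from Weak Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an agent pretrained on random actions explore almost as well as the best agent for its task distribution? The existing guarantee for Q-target pretraining relies on coverage of whole histories, which is exponentially poor in the horizon $T$. We remove this dependence, for arbitrary distributions over finite episodic MDPs with bounded rewards, by drawing the random behavior policy once per task. For fixed state and action sets, Q-target regression over a finite, order-invariant, Bellman-complete class then becomes nearly Bayes-optimal after a number of tasks polynomial in $T$.

In $A$-armed bandits, regret at most $\rho$ times that of the best policy in a finite class $\Pi$, plus one, can be learned from $O((1-1/\rho)^{-(A-1)}T^2\log|\Pi|)$ such tasks. In the worst case the exponential factor is necessary up to $O(\sqrt A)$, even for a learner that controls each training task for $T$ steps and is told its mean rewards. Both statements hold once $T$ exceeds a polynomial in $A$, $\rho$ and $1/(\rho-1)$, and both have analogues in MDPs. In contrast, when actions are drawn uniformly at every step and reward distributions are unrestricted, any fixed ratio below $A$ can require exponentially many tasks in $T$.

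## 1 Introduction

In in-context reinforcement learning (ICRL), a sequence model is pretrained on many tasks and adapts to a new one by reading its own history. Supervised pretraining needs good actions to imitate (Laskin et al., 2022; Lee et al., 2023; Lin, Bai and Mei, 2024). Lin et al. (2026) propose Q-Target Pretrained Transformers (QTPT), which regress on Bellman targets instead. They report strong policies from logs of random actions, in one experiment on a par with online meta-RL.

Their analysis does not explain this finding. Its bound scales with $\sqrt L$, where $1/L$ is the smallest positive probability of a history–action pair. With discrete rewards and $T$ uniform choices among $A$ actions, $L\ge A^T$. Behind this number lies a real obstacle: a good agent soon concentrates on a few actions, and a uniformly random one almost never does.

We ask how many weakly logged tasks a strong policy requires, and whether better data would reduce that number. The answer depends on how the randomness is drawn. Our *urn logger* samples action probabilities once per task and keeps them. It ignores rewards, and each of its episodes has exactly the law of a uniformly random episode. Only the correlation between episodes changes.

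Our contributions are as follows. The upper bounds allow any task distribution, on $S$ states with episodes of length $H$ and rewards in $[0,1]$.

1. **Q-targets work without history coverage.** With urn logs and a Bellman-complete, order-invariant class, $L$ is replaced by at most $(T+1)^{SA}$. In bandits, a batched variant with its own reward-blind logger makes $L$ polylogarithmic in $T$ for fixed $A$, at the cost of a factor $1+\alpha$ in regret (Theorem 3.1).

2. **Competing with a policy class has a horizon-free coverage cost.** For regret ratio $\rho$ and $\varepsilon=1-1/\rho$, the cost is $\varepsilon^{-(A-1)}$ in bandits and $(36Hd/\varepsilon)^d$ in MDPs, where $d=S(A-1)$. No realizability is assumed (Theorem 3.2).

3. **Stronger data do not improve the worst-case exponent.** For long enough trials, any learner needs $\varepsilon^{-(A-1)}/(24\sqrt A)$ bandit tasks, even with on-policy interaction and optimal-action labels. MDPs with $H=S$ need order $\varepsilon^{-d}$ tasks. A weaker exponential bound holds for Bernoulli rewards (Theorems 3.3 and 3.4).

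4. **Per-step uniform logs can be exponentially worse.** With unrestricted reward distributions, they cannot guarantee a fixed ratio below $A^H$ without exponentially many tasks in the number of episodes (Theorem 3.6).

### 1.1 Related Work

**Q-learning.** Our regression analysis is the standard one for fitted Q-iteration (Chen and Jiang, 2019; Xie and Jiang, 2020). That analysis assumes coverage, which we prove for every task distribution and every adaptive policy. The batched variant combines geometric epochs (Auer, Cesa-Bianchi and Fischer, 2002) with the buffering device of Joulani et al. (2013).

**Offline evaluation.** Replaying a learning algorithm on a log goes back to Li et al. (2011), and we use the queues of Mandel et al. (2016). Reusing one dataset across a policy class follows Kearns et al. (1999). Replay on uniform bandit logs reaches about a $1/A$ fraction of the logged horizon, whereas our weights and probes reach any fraction below one. The factor $\varepsilon^{A-1}$ is the simplex volume familiar from universal portfolios (Blum and Kalai, 1999). Our order-independent use of outcome stacks is in the spirit of Diaconis and Fulton (1991).

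**ICRL and meta-RL.** Lee et al. (2023) already used per-task Dirichlet action probabilities in experiments, together with optimal-action labels. Dong et al. (2026) study ICRL from suboptimal logs, and Dorfman et al. (2020) study identifiability in offline meta-RL. Tamar et al. (2022) and Rimon et al. (2022) bound the number of training tasks when those tasks are fully known.

**Latent and partially observed models.** For mixtures of $M$ MDPs, the known lower and upper bounds are exponential in $M$ (Kwon et al., 2021, 2024). Zhang and Jiang (2025) evaluate history-dependent policies under belief-coverage and revealing conditions. We restrict neither the number of tasks nor their distinguishability. Like the construction of Kwon et al. (2021), our hard instances reveal nothing until the right actions are taken. Ours hide a vector of action counts, using Shamir's (1979) secret sharing. We know of no earlier result that determines the trade-off between regret ratio and number of tasks.

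## 2 Model Setting

### 2.1 Preliminaries

There are $S$ states, arranged in layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, and $A\ge2$ actions. Put $d=S(A-1)$. A task $M$ assigns to each state–action pair the law of an *outcome*: a reward in $[0,1]$ and, before the last layer, a state in the next layer. A *trial* draws $M$ from an unknown prior $\Lambda$ and runs $K$ episodes in it, for $T=KH$ steps. Bandits are the case $S=H=1$. The letters $C$ and $c_0$ denote positive absolute constants.

A policy maps the history of the trial to action probabilities. Let $V_m(\pi)$ be its expected reward in the first $m$ episodes. Let $v^*$ be the prior mean of the task's optimal one-episode value. The Bayes regret is
$$R_m(\pi)=mv^*-V_m(\pi),\qquad R=R_K,\qquad \mathrm{OPT}=\inf_\pi R(\pi).$$
Every episode has nonnegative expected regret, so $R_m\le R$.

The *context* $z_t$ consists of the current state and the multiset of past transitions. Functions of $z_t$ are thus order-invariant. For a policy that does not see the task, action probabilities cancel from Bayes' rule, and the posterior depends only on $z_t$. All such policies therefore share the Bellman operator
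$$(\Gamma f)(z,a)=\mathbb E\big[r+\max_{a'}f(z',a')\mid z,a\big].$$

The **uniform logger** picks a uniformly random action at each step. The **urn logger** starts each trial by drawing independent vectors $w_s$ uniformly from the action simplex, and then samples from $w_s$ whenever it visits $s$. This is Pólya's urn. The counts of its first $j$ actions at $s$ are uniform over the $\binom{j+A-1}{A-1}$ possibilities, and their order is uniform given the counts.

An episode visits each state at most once, so a single episode has the same law under both loggers. In particular, they have the same regret.

### 2.2 Algorithm

**Algorithm 1 (Q-targets).** Take finite classes $\mathcal Q_1,\dots,\mathcal Q_D$ of $[0,T]$-valued functions, where $D=T$. Values after the trial ends are zero. Given $n$ independent logged trials, compute for $t=D,\dots,1$
$$\hat Q_t\in\arg\min_{f\in\mathcal Q_t}\sum_i\Big(f(z^i_t,a^i_t)-r^i_t-\max_a\hat Q_{t+1}(z^i_{t+1},a)\Big)^2 ,$$
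and deploy the greedy policy. This is the QTPT regression with frozen targets and order-invariant inputs.

**Batched variant.** Fix $\alpha\in(0,1]$ and a set $\mathcal U$ of $U$ *options*, each a policy for a single episode. Define a grid by $g_0=0$ and $g_{j+1}=\lfloor(1+\alpha)(g_j+1)\rfloor$. It has $J\le2+2\alpha^{-1}\log K$ points below $K$.

A decision now picks an option and runs it until its episode count reaches the next grid point or the trial ends. The context lists the episodes seen under each option. Stages are indexed by the number of completed batches, so $D=UJ$ stages suffice.

The **grid logger** draws a pair $(N,u)$ uniformly, where $u$ is an option and $N$ is a vector of grid points with sum below $K$. It runs each option $v$ for $N_v$ episodes and then runs one batch of $u$. This supplies one example to Algorithm 1, at the stage of $N$.

Let $\mathrm{OPT}_{\mathcal U}$ be the least regret among policies that choose an option before each episode. In bandits, with arms as options, it equals OPT. It also equals OPT in MDPs with a fixed finite reward set, if $\mathcal U$ contains all deterministic single-episode policies.

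**Algorithm 2 (weighted replay).** The inputs are urn logs, a finite policy class $\Pi$ and an integer $1\le m\le K-H$. Put $b=\lfloor(K-m)/H\rfloor$. After $\pi$ has run for $m$ episodes, a *repeat* is an episode that draws $i$ uniformly from $\{1,\dots,m\}$ and acts as $\pi$ would after its first $i-1$ episodes. For each logged trial and each $\pi\in\Pi$:

1. Place the logged outcomes of each pair $(s,a)$ in a queue, in order of appearance. Let $B(s,a)$ be its length, and let $B_s=\sum_aB(s,a)$.
2. Simulate $m$ episodes of $\pi$, answering each action with the next unread outcome in its queue. Let $G$ be their total reward.
3. For each $h=1,\dots,H$, simulate $b$ *probes*. These are repeats that halt on reaching layer $h$, before acting there.
4. If any request meets an empty queue, set $W=0$ and record the score zero. Otherwise let $N_s$ count all simulated actions at $s$, and record the score $WG$, where
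$$W=\prod_s q_s^{-1},\qquad q_s=\binom{B_s-N_s+A-1}{A-1}\Big/\binom{B_s+A-1}{A-1}.$$

Let $\hat\pi$ maximize the median of means of its $n$ scores. Output the policy $\bar\pi$ that follows $\hat\pi$ for $m$ episodes and then plays $K-m$ repeats.

The probes contribute no reward to $G$. They certify that the log has spare visits at each state, which keeps $q_s$ away from zero.

### 2.3 Analysis Framework

An *interactive learner* receives $n\ge1$ independent tasks, one after another. It is told the mean rewards and transition probabilities of each. It then runs $K$ episodes in that task by any rule, which may depend on everything seen so far. Finally it outputs a policy, which receives no hints at test time.

This covers both of the loggers in Section 2.1, logs of algorithms such as UCB, optimal-action labels, and on-policy methods such as RL² (Duan et al., 2016).

**Definition 2.1.** A learner is *$\rho$-competitive for $\Pi$* if, under every prior, with probability at least $3/4$ its output has regret at most $\rho\min_{\pi\in\Pi}R(\pi)+1$.

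The guarantee is multiplicative, so it stays informative when the prior allows regret far below the worst-case rate.

## 3 Main Analysis and Results

### 3.1 Bound for Q-Targets

Let $\nu_t$ be the law of the logged context–action pair at stage $t$. For the grid logger this is a sub-probability measure. With $\mathcal Q_{D+1}=\{0\}$ and $|\mathcal Q|=\max_t|\mathcal Q_t|$, define
$$\epsilon_{\rm tf}=\max_t\max_{f\in\mathcal Q_{t+1}}\min_{g\in\mathcal Q_t}\int(g-\Gamma f)^2d\nu_t,\qquad 
e_n=3\epsilon_{\rm tf}+\frac{CT^2\log(2D|\mathcal Q|/\delta)}n .$$
The class is Bellman-complete when $\epsilon_{\rm tf}=0$.

**Theorem 3.1 (Q-targets from weak data).** For every prior, each of the following holds with probability at least $1-\delta$.

(a) On urn logs, the output of Algorithm 1 has regret at most
$$\mathrm{OPT}+2T\sqrt{(K+1)^{SA}\,e_n}.$$

(b) On grid logs, the output of the batched variant has regret at most
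$$(1+\alpha)\,\mathrm{OPT}_{\mathcal U}+2UJ\sqrt{UJ^U e_n}.$$

No coverage assumption appears. For a complete class and fixed $U$ and $\alpha$, part (b) reaches additive error one after $T^2\,\mathrm{polylog}(T)\log(2|\mathcal Q|)$ tasks, using only least-squares regression.

### 3.2 Bound for Weighted Replay

**Theorem 3.2 (Horizon-free coverage).** Let $\rho=K/m$ and $\varepsilon=1-m/K$. Put $\kappa=\varepsilon^{-(A-1)}$ for bandits and $\kappa=(36Hd/\varepsilon)^d$ otherwise. For every prior and every finite $\Pi$, with probability at least $1-\delta$,
$$R_m(\hat\pi)\le\min_{\pi\in\Pi}R_m(\pi)+CmH\sqrt{\frac{\kappa\log(2|\Pi|/\delta)}n},$$
$$R(\bar\pi)\le\rho\min_{\pi\in\Pi}R(\pi)+CT\sqrt{\frac{\kappa\log(2|\Pi|/\delta)}n}.$$

The class may consist of all finite-precision Transformers of a given size, in which case $\log|\Pi|$ is at most the number of bits in the weights. The first inequality shows that there is no multiplicative loss when the logged trials are longer than the test trial by a factor $1/(1-\varepsilon)$.

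### 3.3 Lower Bound for Interactive Learners

**Theorem 3.3 (Stronger data do not help).** Let $H=S$, $\rho>1$, $\varepsilon=1-1/\rho$ and $K\ge K_0:=2\cdot10^5\rho(A/\varepsilon)^4$. There is a class with $|\Pi|\le2(K+1)^{SA}$ for which every $\rho$-competitive interactive learner needs
$$n\ge\tfrac12\,(12\sqrt A)^{-S}\,\varepsilon^{-d}.$$

Taking $\varepsilon$ of order $AK^{-1/4}$ shows that ratio one needs $\Omega(K^{d/4})$ tasks for fixed $S=H$ and $A$. The polynomial degree in Theorem 3.1(a) is therefore of the right order.

The proof stores information in the digits of the rewards. The next result shows that the exponential dependence on $A$ survives, up to logarithms in the exponent, without this device.

**Theorem 3.4 (Bernoulli bandits).** Let $T\ge A\ge512$ and $\rho\ge1$. Restrict to Bernoulli rewards, and let the hint for each training task be its optimal arm. There is a class with $|\Pi|\le A^A$ for which every $\rho$-competitive interactive learner needs
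$$n\ge A^{-1}\exp\big(c_0A/(\rho\log^2A)\big).$$

### 3.4 Final Bound

Let $n_{\rm int}$ be the least $n$ for which every class of size at most $2(K+1)^{SA}$ has a $\rho$-competitive interactive learner. Define $n_{\rm urn}$ in the same way for learners that see only urn logs.

**Corollary 3.5.** Let $\rho>1$ and $\varepsilon=1-1/\rho$. For bandits with $T\ge K_0$,
$$\frac{\varepsilon^{-(A-1)}}{24\sqrt A}\le n_{\rm int}\le n_{\rm urn}\le C\,\varepsilon^{-(A-1)}AT^2\log T .$$
For MDPs with $H=S$ and $K\ge\max(K_0,2H/\varepsilon)$,
$$\tfrac12(12\sqrt A)^{-S}\varepsilon^{-d}\le n_{\rm int}\le n_{\rm urn}\le C(72Hd)^d\,\varepsilon^{-d}\,SAT^2\log T .$$

Consider bandits in which $T$ is a sufficiently large polynomial in $A$. For fixed $\rho$, both sample complexities equal $(\rho/(\rho-1))^A$ up to polynomial factors. Twice the best regret, for example, costs about $2^A$ tasks. With polynomially many tasks, the attainable ratio is of order $A/\log A$.

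### 3.5 When Random Data Fail

**Theorem 3.6 (Per-step uniform logs).** Let $S=2H-1$, $\beta\in(0,1/3)$, $1\le\rho\le(1-3\beta)A^H$ and $K>\max(576\beta^{-4},2A^H/\beta)$. There is a class of at most two policies for which every $\rho$-competitive learner that uses uniform logs needs
$$n\ge\tfrac12\exp\big(\beta^2K/(3A^H)\big).$$

For the same class and fixed $A$, $H$ and $\rho>1$, Theorem 3.2 needs only $O(K^2)$ urn-logged tasks. Two datasets with the same episode distribution can thus differ exponentially in their value for pretraining.

All three lower bounds hold even if the learner knows a finite family of priors containing the true one. They therefore also apply to Q-target methods with a complete class. To obtain such a class, let $\mathcal Q_t$ be the set of images of $\mathcal Q_{t+1}$ under the Bellman operators of the family. In Theorem 3.6 this gives $\epsilon_{\rm tf}=0$ and $|\mathcal Q|\le2^T$.

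## 4 Limitations

The results are statistical. Algorithm 1 assumes exact regression, and its bound is useful only when $\epsilon_{\rm tf}$ is small. Algorithm 2, which attains the sharp trade-off, searches over $\Pi$. We do not analyze gradient training.

The lower bounds are worst-case over classes and limit each training task to $K$ episodes. Theorems 3.3 and 3.6 use reward alphabets that grow with $K$, so they do not apply to a fixed parametric noise model. For MDPs, the bounds match only when $H=S$ and only up to the factors shown in Corollary 3.5.

## 5 Conclusion and Future Work

Weak data can produce a strong in-context policy when the behavior policy varies between tasks. Such data give Q-target pretraining a guarantee that is polynomial in the horizon. In bandits they also match the worst-case sample complexity of online meta-RL with optimal-action labels, up to polynomial factors. It remains open whether regression alone attains the sharp trade-off, and what the exact exponent is for Bernoulli rewards.

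## A Proofs

For the upper bounds we couple all policies through *stacks*. Given the task, draw an independent i.i.d. sequence of outcomes for each pair $(s,a)$. The $j$th use of the pair returns the $j$th entry. Likewise, draw the urn logger's actions in advance, as one list per state, independently of the stacks.

### A.1 Proofs Related to Q-Targets

**Lemma A.1 (Coverage).** Under urn logging, every policy $\pi$, step $t$ and function $g\ge0$ satisfy
$$\mathbb E^\pi g(z_t,a_t)\le(K+1)^{SA}\int g\,d\nu_t.$$

*Proof.* Fix the stacks and the randomness of $\pi$. Let $t$ be step $h$ of episode $k$, and let $(s_1,a_1),\dots,(s_h,a_h)$ be the path of $\pi$ in that episode. Let $N(s,a)$ count the choices of $\pi$ up to and including step $t$, and let $N_s=\sum_aN(s,a)\le K$.

Consider the event that the urn's lists satisfy two conditions:

- at every $s$, the first $N_s$ entries have counts $N(s,\cdot)$;
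- for each $i\le h$, entry number $N_{s_i}$ at $s_i$ is $a_i$.

At each state, the first condition has probability at least $(K+1)^{-(A-1)}$ and the second has conditional probability at least $1/K$. The event thus has probability at least $(K+1)^{-SA}$.

On this event, we claim that for each $i\le h$ the first $k$ urn episodes visit each $s\in\mathcal S_i$ exactly $N_s$ times, and the $k$th visits $s_i$. This is clear for $i=1$. If it holds for $i$, the two runs have equal action counts in layer $i$. Moreover, urn episode $k$ makes visit number $N_{s_i}$ to $s_i$, so it chooses $a_i$. For $i<h$, the two runs then read the same stack entries in layer $i$, and so have the same arrival counts in layer $i+1$. In both runs, episode $k$ reads entry $N(s_i,a_i)$ of its stack, which leads to $s_{i+1}$. This proves the claim.

Removing episode $k$, the first $k-1$ episodes have equal counts in layer $h$. The same induction, applied to these episodes, covers the later layers. Hence at step $t$ the two runs have read the same entries and have the same current state and action. Their pairs $(z_t,a_t)$ agree, and taking expectations proves the lemma. ∎

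**Lemma A.2 (Regression).** Suppose that $\mathbb E^\pi g(z_t,a_t)\le L\int g\,d\nu_t$ for all policies, all stages and all $g\ge0$. With probability at least $1-\delta$, the output $\hat\pi$ of Algorithm 1 satisfies $R(\hat\pi)\le R(\pi)+2D\sqrt{Le_n}$ for every policy $\pi$ of the (possibly batched) process.

*Proof.* Fix $t$, $f\in\mathcal Q_{t+1}$ and $g\in\mathcal Q_t$, and let $y\in[0,2T]$ be the target built from $f$. Put $Z=(g-y)^2-(\Gamma f-y)^2$, with $Z=0$ if the trial supplies no example at stage $t$. Then
$$\mathbb EZ=\int(g-\Gamma f)^2d\nu_t,\qquad |Z|\le4T^2,\qquad \mathbb EZ^2\le16T^2\,\mathbb EZ.$$
By Bernstein's inequality and a union bound over $(t,f,g)$, every empirical mean of $Z$ is within $\frac12\mathbb EZ+CT^2\log(2D|\mathcal Q|/\delta)/n$ of $\mathbb EZ$. Compare $\hat Q_t$ with the best $g$ for $f=\hat Q_{t+1}$. This shows that $\Delta_t=\hat Q_t-\Gamma\hat Q_{t+1}$ satisfies $\int\Delta_t^2d\nu_t\le e_n$.

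For any $\pi$, telescoping gives
$$\sum_t\mathbb E^\pi\Delta_t(z_t,a_t)\le\max_a\hat Q_1(z_1,a)-V_K(\pi),$$
with equality for $\hat\pi$. Subtract the two relations. By Cauchy–Schwarz and coverage, each of the $2D$ expectations is at most $\sqrt{Le_n}$ in absolute value. ∎

#### Proof of Theorem 3.1

Part (a) follows from the two lemmas.

For (b), use one stack of episodes per option. Let $z(N)$ be the context formed by the first $N_v$ entries of each stack $v$. Every context of a batched policy has this form, so for $g\ge0$,
$$\mathbb E^\pi g(z_t,u_t)\le\sum_{N\text{ of stage }t}\ \sum_u\mathbb E\,g(z(N),u)\le UJ^U\int g\,d\nu_t .$$
Lemma A.2 therefore applies with $L=UJ^U$.

It remains to convert any policy $\pi$ over options into a batched one. Simulate $\pi$, answering its requests from a buffer of unread episodes. When the buffer of the requested option is empty, run one real batch of that option. Stop when $K$ real episodes have been played.

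A batch that raises a count from $g_j$ is started only when $\pi$ makes request number $g_j+1$ for that option, and $g_{j+1}\le(1+\alpha)(g_j+1)$. On common stacks, each option is thus run at most $1+\alpha$ times as often as in a full trial of $\pi$. Regret is the expected sum of these counts, weighted by nonnegative task-dependent gaps. So the batched policy has regret at most $(1+\alpha)R(\pi)$. ∎

### A.2 Proofs Related to Weighted Replay

Run steps 2 and 3 of Algorithm 2 on the full stacks, so that they never fail. Call this the *virtual run*. It defines $G$, the counts $N(s,a)$ and $N_s$, and the number $P_s$ of probes that halt at $s$. The replay succeeds exactly when $B\ge N$ coordinatewise, and it then agrees with the virtual run. Let $\mathcal F$ be generated by the stacks and the randomness of the virtual run.

**Lemma A.3.** We have $\mathbb E[W\mid\mathcal F]=1$ and
$$W\le\prod_s\Big(1+\frac{N_s}{P_s+1}\Big)^{A-1}.$$

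*Proof.* Condition on $\mathcal F$ and reveal the urn's lists one layer at a time. For $s\in\mathcal S_h$, the number $B_s$ is determined by earlier layers. Given those layers, the vectors $B(s,\cdot)$ are independent and uniform among count vectors with sum $B_s$.

Suppose $B\ge N$ in all earlier layers. We claim that $B_s\ge N_s+P_s$. For $h=1$ this says $K\ge m+Hb$. For $h>1$, each virtual arrival at $s$ comes from a distinct stack entry, which the log has also read.

Subtracting $N(s,\cdot)$ identifies the count vectors that dominate $N(s,\cdot)$ with those of sum $B_s-N_s$. The conditional probability of domination is therefore $q_s$. So the partial products over layers of $\mathbf 1\{B(s,\cdot)\ge N(s,\cdot)\}/q_s$, kept at zero after a failure, form a martingale of mean one. Its final value is $W$. Finally,
$$q_s=\prod_{j=1}^{A-1}\frac{B_s-N_s+j}{B_s+j}\ge\Big(\frac{P_s+1}{N_s+P_s+1}\Big)^{A-1}.\qquad∎$$

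**Lemma A.4.** $\mathbb EW^2\le\kappa$.

*Proof.* Let $\Theta=\max_s(1+N_s/(P_s+1))$, which is $\mathcal F$-measurable. Lemma A.3 gives $\mathbb EW^2\le\mathbb E[W\Theta^d]=\mathbb E\Theta^d$. In a bandit, $N_s=m$ and $P_s=K-m$, so $\Theta\le1/\varepsilon$.

For the general case, let $X$ be a sum of adapted indicators and let $Y$ be its compensator, the sum of their conditional means. The usual exponential supermartingales give $\mathbb Ee^{X-(e-1)Y}\le1$ and $\mathbb Ee^{(1-1/e)Y-X}\le1$. Each of the inequalities $X\le2Y+\ell$ and $Y\le2X+2\ell$ thus fails with probability at most $e^{-\ell}$.

Condition on the task and reveal the virtual episodes in order. Let $\lambda_s$ be the compensator of the visits to $s$ in the first $m$ episodes. A repeat visits $s$ with conditional probability $\lambda_s/m$. So $P_s$ has compensator $b\lambda_s/m$, and $N_s$ has compensator at most $K\lambda_s/m$. With probability at least $1-2Se^{-\ell}$, all states satisfy
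$$N_s\le4(K/b)(P_s+\ell)+\ell .$$
For $\ell\ge1$ this implies $\Theta\le6\ell K/b\le12H\ell/\varepsilon$.

Hence $\varepsilon\Theta/(12H)$ is stochastically dominated by $1+\log(2S)$ plus a standard exponential variable. Since $S\le d$, its $L^d$ norm is at most $1+\log(2d)+d\le3d$. ∎

#### Proof of Theorem 3.2

By the lemmas, $WG$ has mean $V_m(\pi)$ and variance at most $\kappa m^2H^2$. We use the following median-of-means bound (Lugosi and Mendelson, 2019). For $\delta'\le1/2$ and $n\ge\lceil8\log(1/\delta')\rceil$ i.i.d. variables of variance $\sigma^2$, the median of $\lceil8\log(1/\delta')\rceil$ block means has error at most $C\sigma\sqrt{\log(1/\delta')/n}$ with probability at least $1-\delta'$.

Take $\delta'=\delta/(2|\Pi|)$. A union bound gives the first inequality of the theorem, which is trivial for smaller $n$.

A repeat has expected reward $V_m(\hat\pi)/m$, so $R(\bar\pi)=\rho R_m(\hat\pi)$. The second inequality now follows from $R_m\le R$. ∎

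### A.3 Proofs Related to the Lower Bounds

Fix deterministic transitions. A nonzero vector $x$ of nonnegative integers, indexed by state–action pairs, is an *$m$-lock* if some fixed plan for $m$ episodes uses each pair $e$ at least $x(e)$ times. A trial *opens* $x$ if its counts dominate $x$.

**Lemma A.5.** Let $\beta\in(0,1)$, $\rho\ge1$, $K>576\beta^{-4}$ and $\rho(m+1)\le(1-\beta)K$. For every set $\mathcal X$ of $m$-locks there are a prior $\Lambda_0$ and a class with $|\Pi|\le2|\mathcal X|$ with the following property. For each $x\in\mathcal X$, any $\rho$-competitive interactive learner, when run on $\Lambda_0$, opens $x$ in some training trial with probability at least $1/2$.

*Proof.* **Construction.** Put $g=\beta/(12\sqrt K)$. Let $\mathbb F$ be a finite field of characteristic two with $|\mathbb F|>T^3$, and let $\chi:\mathbb F\to\{\pm1\}$ be balanced. A task consists of a sign $\sigma$ and, for each pair $e$ and each $1\le j\le K$, a polynomial $f_{e,j}$ over $\mathbb F$ of degree less than $j$. Using $e=(s,a)$ generates three independent objects:

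- a share $(u,f_{e,1}(u),\dots,f_{e,K}(u))$, with $u$ uniform on $\mathbb F\setminus\{0\}$;
- a uniform sign $\zeta$;
- a bit $Y$ with mean $\frac12+2g\sigma v_a$ if $s=s_1$ and mean $\frac12$ otherwise, where $v_1=1$ and $v_a=-1$ for $a\ne1$.

The reward is $\frac14+\frac Y2+\zeta\,\iota(\text{share})$, where $\iota$ is a fixed injection into $(0,\frac14)$. It lies in $[0,1]$ and determines all three objects. Its mean is $\frac12+g\sigma v_a$ at $s_1$ and $\frac12$ elsewhere. The learner's hint is therefore exactly $\sigma$.

Under $\Lambda_0$, the sign and the polynomials are independent and uniform. For $x\in\mathcal X$ and $c=\pm1$, the prior $\Lambda_{x,c}$ has independent uniform polynomials and sets
$$\sigma=c\prod_{e:\,x(e)>0}\chi\big(f_{e,x(e)}(0)\big).$$
Thus $\frac12(\Lambda_{x,1}+\Lambda_{x,-1})=\Lambda_0$. Let $\Pi$ consist of one Bayes-optimal policy for each $\Lambda_{x,c}$.

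**The best policy has small regret.** Under $\Lambda_{x,c}$, follow the plan that opens $x$. Since $\sigma$ is uniform, this costs $gm$. The evaluation points are distinct except with probability at most $1/(2T)$. When they are distinct, interpolation recovers $\sigma$, and the remaining episodes can be played optimally. Hence $\mathrm{OPT}\le gm+2gK/(2T)\le g(m+1)$.

**No policy suits both values of $c$.** Under $\Lambda_0$, the laws of a test trial given $\sigma=1$ and $\sigma=-1$ have KL divergence at most $64g^2K$. By Pinsker's inequality, their total variation distance is at most $6g\sqrt K=\beta/2$. A wrong first action costs $2g$, so every policy has regret at least $gK(1-\beta/2)$ under $\Lambda_0$. Regret is linear in the prior, so this bound also holds under at least one of $\Lambda_{x,\pm1}$. Since $gK\beta/2=\beta^2\sqrt K/24>1$, the bound exceeds $\rho g(m+1)+1$.

**An unopened lock reveals nothing.** The density of $\Lambda_{x,c}$ with respect to $\Lambda_0$ is $1+c\sigma\prod_{e:\,x(e)>0}\chi(f_{e,x(e)}(0))$. Under $\Lambda_0$, given a trial's transcript and hint, the polynomials are independent and uniform subject to their observed values. If some $e$ was used fewer than $x(e)$ times, then $f_{e,x(e)}(0)$ is still uniform. The density then has conditional mean one, so the transcript is equally likely under both priors.

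Consequently, on the event that no trial opens $x$, the training data have the same law under $\Lambda_0$ and both $\Lambda_{x,\pm1}$. Every output fails for at least one $c$. The two failure probabilities therefore sum to at least the $\Lambda_0$-probability of this event. By competitiveness, they sum to at most $1/2$. ∎

**Lemma A.6.** For $1\le k\le m\le K$ there is a random nonzero vector $x\in\mathbb Z_{\ge0}^A$ with sum at most $m$ such that, for every $w\in\mathbb Z_{\ge0}^A$ with sum $K$,
$$\Pr(x\le w)\le\frac{\binom Kk}{\binom mk\binom{k+A-1}{k}} .$$

*Proof.* Draw nonnegative integers $k_1+\dots+k_A=k$ uniformly. Independently draw a uniform subset $t_1<\dots<t_k$ of $\{1,\dots,m\}$, and put $t_0=0$. Set
$$x_a=t_{k_1+\dots+k_a}-t_{k_1+\dots+k_{a-1}}.$$

Cut the subset into consecutive blocks of sizes $k_1,\dots,k_A$, and subtract $t_{k_1+\dots+k_{a-1}}$ from block $a$. The shifted blocks determine the subset. If $x\le w$, shifted block $a$ lies in $\{1,\dots,w_a\}$. So at most $\sum_{k_1+\dots+k_A=k}\prod_a\binom{w_a}{k_a}=\binom Kk$ of the equally likely draws give $x\le w$. ∎

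#### Proof of Theorem 3.3

Set $\beta=\varepsilon/(4A)$, $u=(1-2\beta)/\rho$ and $m=\lfloor(1-\beta)K/\rho\rfloor-1$. The hypotheses of Lemma A.5 hold, and $\varepsilon\le1-u\le\varepsilon(1+\frac1{2A})$.

The negative binomial weights $(1-u)^A\binom{k+A-1}ku^k$ have mean $Au/(1-u)$ and variance $Au/(1-u)^2$. By Chebyshev's inequality, mass at least $3/4$ lies within $2\sqrt A/(1-u)$ of the mean. This window has at most $5\sqrt A/(1-u)$ integers. Hence some $k\le3A/\varepsilon$ satisfies
$$\gamma:=u^k\binom{k+A-1}k\ge\frac{3(1-u)^{-(A-1)}}{20\sqrt A}\ge\frac{\varepsilon^{-(A-1)}}{12\sqrt A}.$$
If $k=0$, then $\gamma=1$ and the theorem is trivial. Otherwise, $K\ge K_0$ gives $\beta K/\rho\ge k+2$. Thus $m-k\ge uK$, and so $\binom mk/\binom Kk\ge u^k$.

Since $H=S$, each layer has one state, and every trial visits it $K$ times. Draw $x(s,\cdot)$ from Lemma A.6, independently across states. The result is an $m$-lock, and any fixed trial opens it with probability at most $\gamma^{-S}$. Apply Lemma A.5 to its support, which has at most $(K+1)^{SA}$ elements. Training under $\Lambda_0$ is independent of $x$, so averaging over $x$ gives $n\gamma^{-S}\ge1/2$. ∎

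#### Proof of Theorem 3.4

**Construction.** Let $k=2^\ell$ be the largest power of two that is at most $A/2$, and put $\eta^2=2^{-11}k/T$. Then $\eta T\ge8$. There are $k$ *clue* arms, with means $\frac12+\eta\xi_a$ for independent uniform signs $\xi_a$. Another $k$ arms are indexed by $\{\pm1\}^\ell$. One of these, the *prize* $z$, has mean $\frac12+2\eta$. All remaining arms have mean $\frac12$.

Under $\Lambda_0$, the prize is uniform and independent of $\xi$. For disjoint sets $I_1,\dots,I_\ell$ of $p$ clue arms each, and $c\in\{\pm1\}^\ell$, the prior $\Lambda_{I,c}$ sets $z_j=c_j\prod_{a\in I_j}\xi_a$. Its average over $c$ is $\Lambda_0$. Let $\Pi$ consist of one Bayes-optimal policy for each $\Lambda_{I,c}$.

Put $r=\lceil\eta^{-2}\log k\rceil$. For an absolute constant $C_1$ and all $p\ge1$,
$$3\eta\ell pr+2\eta T/k\le C_1\eta T\,p\log^2k/k.$$
Choose $p=\lfloor k/(4C_1\rho\log^2k)\rfloor$. We will show that $n\ge2^p/(2\ell)$, which implies the theorem. We may assume $p\ge1$. The display is then at most $\eta T/(4\rho)$. In particular $\ell pr\le T$, $\ell p\le k/2$ and $|\Pi|\le A^A$.

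**The best policy has small regret.** Pull each relevant clue arm $r$ times, estimate its sign by majority, and then play the decoded prize. By Hoeffding's inequality, decoding fails with probability at most $1/k$. The regret is at most the left side of the display. A competitive output therefore has regret at most $\eta T/4+1\le\eta T/2$. Every non-prize pull costs at least $\eta$, so that output pulls the prize at least $T/2$ times in expectation.

**A fixed policy suits few values of $c$.** Compare with the bandit that has no prize, as in Auer, Cesa-Bianchi, Freund and Schapire (2002). Each prize pull contributes KL divergence at most $16\eta^2$. By Pinsker's and Jensen's inequalities, the expected number of prize pulls under $\Lambda_0$ is at most
$$T/k+T\sqrt{8\eta^2T/k}\le T/8.$$
By Markov's inequality, for each $I$ a fixed policy is competitive for at most a quarter of the values of $c$.

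**Training reveals little.** Consider one training trial under $\Lambda_0$, conditionally on all earlier trials. Given its transcript, the signs are independent. Let $b_a$ be their posterior means. Each $b_a$ is a martingale that moves only when $a$ is pulled, and then by at most $2\eta/(1-2\eta)\le3\eta$.

Let $\psi_j$ be the $j$th elementary symmetric polynomial in $(b_a^2)_a$. One pull increases $\psi_j$ by at most $9\eta^2\psi_{j-1}$ in conditional expectation. By induction, $\mathbb E\psi_p\le\binom Tp(9\eta^2)^p$ at the end of the trial. For uniformly random $I$, it follows that
$$\mathbb E\prod_{a\in I_j}b_a^2=\frac{\mathbb E\psi_p}{\binom kp}\le\Big(\frac{18\eta^2T}k\Big)^p\le4^{-p}.$$

The likelihood ratio of the transcript and hint, under $\Lambda_{I,c}$ against $\Lambda_0$, is
$$\prod_j\Big(1+c_jz_j\prod_{a\in I_j}b_a\Big)\ge1-\sum_j\Big|\prod_{a\in I_j}b_a\Big| .$$
The total variation distance for this trial, averaged over $(I,c)$, is thus at most $\ell2^{-p}$. Coupling the trials in sequence bounds the average distance for all the data by $n\ell2^{-p}$. Therefore $\frac34\le\frac14+n\ell2^{-p}$. ∎

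#### Proof of Corollary 3.5

The lower bounds are Theorem 3.3. For the upper bounds, apply Theorem 3.2 with $m=\lceil K/\rho\rceil$ and $\delta=1/4$. The hypotheses give $K/m\le\rho$, $K-m\ge H$ and
$$1-m/K\ge\varepsilon-1/K\ge\varepsilon\Big(1-\frac1{2A}\Big).$$
So $\kappa\le2\varepsilon^{-(A-1)}$ for bandits and $\kappa\le(72Hd/\varepsilon)^d$ in general. Taking $n$ to be a large constant times $\kappa T^2\log(8|\Pi|)$ makes the additive term at most one. ∎

#### Proof of Theorem 3.6

Give each layer after the first an *on* state and an *off* state, and regard $s_1$ as on. Action 1 in an on state leads to the next on state. Every other transition leads to an off state. Let $e$ be action 1 at the last on state.

Put $m=\lceil(1+\beta)KA^{-H}\rceil$, and let $x$ require $m$ uses of $e$ and nothing else. This is an $m$-lock. The hypotheses give $m+1\le(1+2\beta)KA^{-H}$, and so $\rho(m+1)\le(1-\beta)K$.

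The number of uses of $e$ by the uniform logger is binomial with parameters $K$ and $A^{-H}$. By Chernoff's bound, one trial opens $x$ with probability at most $\exp(-\beta^2K/(3A^H))$. Lemma A.5 with $\mathcal X=\{x\}$ and a union bound over the $n$ trials complete the proof. ∎
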